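# A Short Proof of Consistency and Asymptotic Normality for Two-Way Truncated Linear Regression under Corrected Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives an elementary proof of the fixed-dimension asymptotic theory of Teng and Zhang (2022) for two-way truncated linear regression with the extremely thresholding penalty. The theorems do not hold exactly as printed, so we add conditions on the design and show that none can be deleted. Consistency is proved when no predictor has an atom at an accumulation point of the candidate thresholds, and closeness of one predictor to its threshold does not force the same for another. If the nonisolated true thresholds are also nonzero, the coefficient estimator is asymptotically normal, with the published covariance under homoscedasticity. A local lower bound on the design density then gives rate $n$ for the thresholds. Second moments suffice, and the tuning parameter need only satisfy $\lambda_n\to0$ and $n\lambda_n\to\infty$. All conclusions come from one lower bound for the residual sum of squares. The tools are the law of large numbers, Kolmogorov's inequality and the central limit theorem.

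**KEYWORDS:** Asymptotic normality; Consistency; Maximal inequality; Penalized least squares; Threshold regression

## 1. Introduction

Threshold models let a slope change at an unknown point while remaining linear in the coefficients. In the two-way truncated linear regression (TWT-LR) model of Teng and Zhang (2022), hereafter TZ, every predictor may have two thresholds. Their extremely thresholding penalty (ETP) decides which terms are kept. Their main results are consistency (Theorem 1) and asymptotic normality (Theorem 2), the latter obtained through two lemmas on convergence rates.

Rate $n$ for a jump location and normal limits for the coefficients are classical; see Chan (1993) and Koul, Qian, and Surgailis (2003). The closest random-design treatments are Kosorok (2008, sec. 14.5.1) and Seijo and Sen (2011), for one jump between two constants. That route uses uniform laws of large numbers for consistency, an empirical-process rate theorem based on peeling, and weak convergence of a localized criterion. Grønneberg, Hermansen, and Hjort (2026) also work with a localized criterion, for several jumps. Hidalgo, Lee, and Seo (2019) showed that the threshold rate drops to $n^{1/3}$ when the regression function is continuous.

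Our ingredients are also old. The covering argument is that of Wald (1949), and Feder (1975) discarded observations near the change-points. Bai (1994, 1997) analyzed the concentrated sum of squares with the inequality of Hájek and Rényi (1955), and Lavielle and Moulines (2000) used such inequalities for penalized criteria. The linear-boundary form used below is, up to a constant, the inequality of Dubins and Savage (1965).

The contributions of this article are as follows. (a) Under the conditions of Section 3.2, one bound yields selection of the true terms, consistency, the threshold rate and normality. It needs no uniform law of large numbers, entropy bound, peeling, process convergence or compact coefficient space. (b) Fourth moments are reduced to second moments, and the requirement that $\sqrt n\lambda_n$ converge is removed. (c) Counterexamples show that the printed statements need correction and that none of our added conditions can be deleted. We use no result of TZ. Their supplement was not available to us, so the comparison in (a) is with the route described above.

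Section 2 fixes the model, and Section 3 gives the estimator and the results. Section 4 presents the counterexamples, and Section 5 concludes. The complete proof is in Appendix A. Appendix B verifies two of the counterexamples.

## 2. Model Specification

Let $X_i=(X_{i1},\dots,X_{ip})'$, with $p$ fixed. A *term* is a pair $s=(j,k)$ with $j\le p$ and $k\le3$, and we write $X_{is}=X_{ij}$. For $k=1,2,3$, respectively, let $I_{is}(c)$ be
$$I(X_{ij}<c_{j,1}),\qquad I(X_{ij}>c_{j,2}),\qquad I(X_{ij}<c_{j,3}),$$
and put $Z_{is}(c)=X_{is}I_{is}(c)$. As in TZ, $c$ ranges over $\Theta^p$, where
$$\Theta=\big[(\mathbb C\cup\{-\infty\})\times(\mathbb C\cup\{\infty\})\times\{-\infty\}\big]\cup\big[\mathbb C_{12}\times\{\infty\}\big]\cup\{(-\infty,\infty,\infty)\},$$
$\mathbb C\subset\mathbb R$ and $\mathbb C_{12}\subset\{(c_1,c_2)\in\mathbb R^2:c_1<c_2\}$.

A term is *off* at $c$ if an infinite value of $c_s$ makes its indicator identically zero, and *on* otherwise. Off terms have coefficient zero. The vector $Z_i(c)$ consists of $1$ and the on terms, and $\mathbb Z(c)$ is the matrix with rows $Z_i(c)'$. The model is
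$$Y_i=f_0(X_i)+\epsilon_i,\qquad f_0(X_i)=\beta_{0,0}+\sum_{s\in R}\beta_{s,0}Z_{is}(c_0)=Z_i(c_0)'\beta_R .\tag{2.1}$$
Here $R$ is the set of terms that are on at $c_0$. These are the significant terms, that is, $\beta_{s,0}\ne0$ for $s\in R$.

The finite coordinates of $c_0$ are the *true thresholds* and form the vector $\tau_0$. Let $T$ be the set of finite values that a threshold may take. A true threshold is *movable* if it is an accumulation point of $T$. Vector norms are Euclidean.

## 3. Estimation and Asymptotic Theory

### 3.1. Estimation

Let $\mathrm{RSS}(c)=\min_\beta\|Y-\mathbb Z(c)\beta\|^2$ and $N(c)=\sum_{i,s}I_{is}(c)$. The TWT-LR-ETP estimator is any measurable choice
$$\hat c\in\operatorname*{argmin}_{c\in\Theta^p}\{\mathrm{RSS}(c)+\lambda_nN(c)\},\qquad\lambda_n\ge0 .$$
Let $\hat\tau$ collect the coordinates of $\hat c$ that correspond to $\tau_0$. Let $\hat\beta_R(\hat\tau)$ and $\hat\beta_R(\tau_0)$ be the least squares coefficients of $Y$ on $\mathbb Z(\hat c)$ and on $\mathbb Z(c_0)$. Define
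$$D_n(c)=\mathrm{RSS}(c)-\|\epsilon\|^2+\lambda_n\{N(c)-N(c_0)\}.$$
The proof uses only the inequality $D_n(\hat c)\le0$. It therefore also covers thresholds obtained by joint minimization over any coefficient set containing the truth.

### 3.2. Asymptotic Theory

**Assumption 1.**

(a) $\mathbb C$ and $\mathbb C_{12}$ are compact.

(b) The pairs $(X_i,\epsilon_i)$ are iid and $E\|X_1\|^2<\infty$. For each $j$, $E(\epsilon_1\mid X_{1j})=0$ and $E(\epsilon_1^2\mid X_{1j})=\sigma^2<\infty$.

(c) If $c\in\Theta^p$ and $Z_1(c)'\beta=f_0(X_1)$ a.s., then every coefficient has its true value and $c_s=c_{s,0}$ for all $s\in R$.

This follows from Assumption 1 of TZ, and only (c) needs comment. For $c=c_0$ it is their (d)(iii). For $c\neq c_0$, their (c)(ii) forces the true coefficients. Hence all terms of $R$ are on, and $\sum_{s\in R}\beta_{s,0}\{Z_{1s}(c)-Z_{1s}(c_0)\}=0$. By their (d)(i), the differences belonging to moved thresholds are linearly independent, so no threshold has moved.

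Here we have used their (c)(ii) only for coefficients that vanish on off terms. We have used their (d)(i) only for the moved coordinates, since the intercept makes the full matrix singular. Both readings weaken the printed conditions, and we keep them throughout.

The next two assumptions are the corrections.

**Assumption 2.**

(a) No predictor has an atom at an accumulation point of $T$.

(b) Let $A_{ij}$ be the event that $X_{ij}$ is within $\delta$ of a movable true threshold of predictor $j$. For some $\delta,\gamma>0$ and every $j$,
$$P(\text{no }A_{1l}\text{ with }l\ne j\text{ occurs}\mid X_{1j})\ge\gamma\quad\text{a.s. on }A_{1j}.$$

**Assumption 3.** For each predictor $j$ and each of its movable true thresholds $\tau$:

(a) $\tau\ne0$;

(b) for some $\gamma'>0$ and all $t$ near $\tau$, $X_{1j}$ lies strictly between $t$ and $\tau$ with probability at least $\gamma'|t-\tau|$.

Both assumptions are automatic when $T$ is a finite grid. Assumptions 2 and 3(b) hold for every nonsingular Gaussian design. Assumption 2(b) persists when $\delta$ is decreased, and it prevents jumps of different predictors from cancelling. Assumption 3(a) says that $xI(x<\tau)$ really has a jump.

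**Theorem 1 (Consistency).** Under Assumptions 1 and 2, let $\lambda_n\to0$ and $n\lambda_n\to\infty$. Then the set of selected terms equals $R$ with probability tending to one, $\hat c\xrightarrow{p}c_0$, and $\hat\beta_R(\hat\tau)\xrightarrow{p}\beta_R$.

Let $m(c)=\sum_{s\in R}\sum_i|I_{is}(c)-I_{is}(c_0)|$ be the number of misclassifications.

**Lemma 1.** Under Assumptions 1, 2 and 3(a), if $\lambda_n\to0$, then $m(\hat c)=O_p(1)$. If Assumption 3(b) also holds, then $n\|\hat\tau-\tau_0\|=O_p(1)$.

**Lemma 2.** Under the conditions of Theorem 1 and Assumption 3(a), $\sqrt n\,\|\hat\beta_R(\hat\tau)-\hat\beta_R(\tau_0)\|\xrightarrow{p}0$.

**Theorem 2 (Asymptotic Normality).** Under the conditions of Theorem 1 and Assumption 3(a),
$$\sqrt n\{\hat\beta_R(\hat\tau)-\beta_R\}\xrightarrow{d}N(0,Q^{-1}\Omega Q^{-1}),$$
where $Q=E[Z_1(c_0)Z_1(c_0)']$ and $\Omega=E[\epsilon_1^2Z_1(c_0)Z_1(c_0)']$. If $E(\epsilon_1^2\mid X_1)=\sigma^2$, the covariance is $\sigma^2Q^{-1}$, as stated by TZ.

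**Remark.** The idea of the proof is that a small move of the thresholds changes the design only in thin slabs. Outside the slabs, we have an ordinary regression whose regressors do not depend on $c$. Inside them, the observations have little total leverage, so refitting cannot repair a misplaced threshold. The errors offset only a small fraction of the resulting loss, up to $O_p(1)$. At a nonzero threshold, each misclassification thus costs a constant, while it saves at most $\lambda_n$ in penalty.

## 4. Counterexamples

In Examples 1–3, $\mathbb C_{12}$ is empty, the errors are standard normal and independent of the predictors, and Assumption 1 of TZ holds.

**Example 1 (Theorem 1 fails without Assumption 2(a)).** Let $p=1$, $f_0(x)=x$, $c_0=(-\infty,\infty,\infty)$ and $\mathbb C=\{1\}\cup\{1+1/k:k\ge1\}$. Let the law of the predictor be an equal mixture of $N(0,1)$ and a law on $\mathbb C$ that charges every point.

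Any other representation of $f_0$ would need $c=(t,t,-\infty)$ with $t\in\mathbb C$, and this fails at the atom $t$. So the conditions of TZ hold, even when read literally.

However, every sample misses some $t\in\mathbb C$, and $(t,t,-\infty)$ then has the same penalty as $c_0$. With probability tending to one, it has a strictly larger column space and a strictly smaller RSS. Hence $P(\hat c=c_0)\to0$. Since $c_0$ is isolated, $\hat c$ is inconsistent.

The same argument applies to a continuously distributed linear predictor whenever a point of $\mathbb C$ splits its distribution. That case is already excluded by condition (c)(ii) of TZ, and by our Assumption 1(c).

**Example 2 (Theorem 1 fails without Assumption 2(b)).** Let $p=3$ and $f_0(x)=x_1I(x_1<1)-x_2I(x_2<1)$. If the first two predictors nearly coincide near $1$, the two jumps cancel. Appendix B constructs such a design, satisfying Assumption 2(a), for which Theorem 1 fails with an admissible $\lambda_n$.

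**Example 3 (Lemma 1 and Theorem 2 fail without Assumption 3(a)).** Let $p=1$, $f_0(x)=xI(x<0)$ and $\mathbb C=[-1/2,1/2]$. Let the predictor be symmetric, with $P(|X_1|\le u)=u^q$ on $[0,1]$ for some $0<q\le1$. Take $\lambda_n=n^{-1/(1+q)}$. Then $\sqrt n\lambda_n$ tends to $1$ if $q=1$ and to $0$ otherwise, as TZ allow. Appendix B shows that both conclusions fail.

Two further points are immediate. First, Assumption 3(b) cannot be deleted from the rate statement. Suppose $p=1$, $\tau$ is interior to $\mathbb C$, and $P(|X_1-\tau|\le u)=o(u)$. For some $K_n\to\infty$, with probability tending to one no observation lies within $K_n/n$ of $\tau$. The criterion is flat there, so some minimizer is at least $K_n/n$ from $\tau$.

Second, the formula $\sigma^2Q^{-1}$ can fail if the variance is constant only given each predictor separately. Take two independent standard normal predictors, with terms $s,s'\in R$ respectively. Let $\epsilon_1=e\{1+\operatorname{sign}(X_{11}X_{12})/2\}^{1/2}$, where $e$ is an independent standard normal. Then $\sigma^2=1$, but $\Omega_{ss'}-Q_{ss'}=E|Z_{1s}(c_0)|\,E|Z_{1s'}(c_0)|/2>0$.

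## 5. Conclusion

Under Assumptions 1–3 and homoscedasticity, all four asymptotic conclusions of TZ follow from one bound on the residual sum of squares, with weaker moment and tuning conditions. None of the added conditions can be deleted, although we do not claim that they are the weakest possible. A movable threshold at zero is covered by Theorem 1 but not by Theorem 2. By Example 3, normality in that case requires further restrictions.

## Appendix A. Proofs

Inequalities involving sample quantities are asserted with probability tending to one. All $O_p$ terms are uniform in $c$.

Given $c^*\in\Theta^p$ and a small $\delta>0$, define:

- $U$, the set of $c\in\Theta^p$ with the same infinite coordinates as $c^*$ and with $|c_s-c_s^*|<\delta$ for the finite ones;
- $S$, the union of the slabs $\{x:|x_s-c^*_s|\le\delta\}$ over those $s$ for which $c_s^*$ is an accumulation point of $T$;
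- $\Delta_s=\Delta_s(c)$, the $n$-vector with entries $\Delta_{is}=Z_{is}(c)-Z_{is}(c^*)$.

The set $U$ is open in the compact space $\Theta^p$. For small $\delta$, isolated coordinates are constant on $U$. Hence $I_{is}(c)=I_{is}(c^*)$ whenever $c\in U$ and $X_i\notin S$. By Assumption 2(a), $P(X_1\in S)\to0$ as $\delta\to0$.

### A.1. A Maximal Inequality

**Lemma A.** Let $(X_{is},\xi_i)$ be iid with $E(\xi_i\mid X_{is})=0$ and $E(\xi_i^2\mid X_{is})\le v<\infty$. Then, for each $\eta>0$ and uniformly over $c\in\Theta^p$,
$$|\xi'\Delta_s|\le\eta\|\Delta_s\|^2+O_p(1),\qquad \sum_i\xi_iZ_{is}(c)=O_p(\sqrt n).$$

*Proof.* Condition on $X_{1s},\dots,X_{ns}$, and let $c_s$ move away from $c_s^*$ in one direction. The indicators change in a fixed order. After relabeling, $\Delta_s=(a_1,\dots,a_k,0,\dots,0)'$, where only $k$ depends on $c$.

For $r>0$, put $b_k=r+\eta\sum_{i\le k}a_i^2$ and $M_k=\sum_{i\le k}a_i\xi_i/b_i$. Then
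$$\operatorname{var}M_k\le v\sum_{i\le k}\frac{a_i^2}{b_i^2}\le\frac v\eta\sum_{i\le k}\Big(\frac1{b_{i-1}}-\frac1{b_i}\Big)\le\frac v{\eta r}.$$
Summation by parts gives $|\sum_{i\le k}a_i\xi_i|\le2b_k\max_i|M_i|$. Kolmogorov's inequality gives $P(\max_i|M_i|>1/2)\le4v/(\eta r)$. Adding the two directions,
$$P\big(|\xi'\Delta_s|>\eta\|\Delta_s\|^2+r\text{ for some }c\big)\le 8v/(\eta r).$$
This proves the first claim. For the second, take $s$ off at $c^*$, $\eta=n^{-1/2}$ and $r=K\sqrt n$ with $K$ large, and use $\|\Delta_s\|^2\le\sum_iX_{is}^2=O_p(n)$. ∎

### A.2. The Lower Bound

Call $c^*$ *exact* if $f_0(X_1)$ is a.s. a linear combination of the entries of $Z_1(c^*)$. Let
$$d(c)=\sum_{s\in R}\sum_i\{Z_{is}(c)-Z_{is}(c_0)\}^2 .$$

**Proposition A.** Under Assumptions 1 and 2, for every $c^*$ there are $\delta,\kappa>0$ such that, on $U$,
$$\mathrm{RSS}(c)-\|\epsilon\|^2\ge\begin{cases}\kappa n,&c^*\text{ not exact},\\ \kappa\, d(c)-O_p(1),&c^*\text{ exact}.\end{cases}$$

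*Proof. Step 1: $c^*$ is not exact.* Let $V_i$ be a subvector of $Z_i(c^*)$ that is a basis of its span in $L^2$. Discarding the slabs gives, for all $c\in U$,
$$\frac{\mathrm{RSS}(c)}n\ge\min_\theta\frac1n\sum_{X_i\notin S}(Y_i-V_i'\theta)^2 .$$
A least squares minimum is continuous in the second moments wherever the Gram matrix is nonsingular. So, as $n\to\infty$ and then $\delta\to0$, the right side tends to
$$\min_\theta E(Y_1-V_1'\theta)^2=\sigma^2+\min_\theta E\{f_0(X_1)-V_1'\theta\}^2>\sigma^2 .$$
The cross term vanishes because $f_0(X_1)-V_1'\theta$ is a sum of functions of single predictors. Since $\|\epsilon\|^2/n\to\sigma^2$, a small fixed $\delta$ gives the claim.

*Step 2: $c^*$ is exact; refitting gains little.* By Assumption 1(c), $c^*$ agrees with $c_0$ on $R$, so $d(c)=\sum_{s\in R}\|\Delta_s\|^2$. Also, $Q^*=E[Z_1(c^*)Z_1(c^*)']$ is nonsingular, since otherwise a null vector could be added to the true coefficients.

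Let $2\rho=\lambda_{\min}(Q^*)$, and choose $\delta$ with $E[(1+3\|X_1\|^2)I(X_1\in S)]<\rho/4$. Write $\mathbb Z=\mathbb Z(c)$. Since $\|Z_i(c)\|^2\le1+3\|X_i\|^2$, the law of large numbers gives, for all $c\in U$,
$$\sum_{X_i\in S}\|Z_i(c)\|^2\le\frac{n\rho}4,\qquad \lambda_{\min}(\mathbb Z'\mathbb Z)\ge\lambda_{\min}\Big(\sum_{X_i\notin S}Z_i(c^*)Z_i(c^*)'\Big)\ge n\rho .$$

Put $h=\sum_{s\in R}\beta_{s,0}\Delta_s$. The vectors $Y$ and $\epsilon-h$ differ by an element of the column space of $\mathbb Z$, so
$$\mathrm{RSS}(c)\ge\|\epsilon-h\|^2-\frac{2\|\mathbb Z'\epsilon\|^2+2\|\mathbb Z'h\|^2}{n\rho}.$$
By Lemma A and $\sum_i\epsilon_i=O_p(\sqrt n)$, we have $\|\mathbb Z'\epsilon\|^2=O_p(n)$. Since $h_i=0$ for $X_i\notin S$, the Cauchy–Schwarz inequality gives $\|\mathbb Z'h\|^2\le n\rho\|h\|^2/4$. Therefore
$$\mathrm{RSS}(c)-\|\epsilon\|^2\ge\tfrac12\|h\|^2-2\epsilon'h-O_p(1).\tag{A.1}$$

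*Step 3: $c^*$ is exact; the jumps do not cancel.* Decrease $\delta$ so that Assumption 2(b) applies and distinct true thresholds are more than $2\delta$ apart. Fix $s=(j,k)\in R$ with a movable threshold; for the other terms of $R$, $\Delta_s=0$ on $U$. Let $w_i$ indicate that $A_{ij}$ occurs and no other $A_{il}$ does.

If $w_i=1$ and $\Delta_{is}\ne0$, only terms of predictor $j$ with the same true threshold contribute to $h_i$. So, a.s., $|h_i/\Delta_{is}|$ equals $|\beta_{s,0}|$ or, when $c_{j,1,0}=c_{j,2,0}$ and both indicators change, $|\beta_{j,1,0}-\beta_{j,2,0}|$. The latter number is not zero. If it were, predictor $j$ would act linearly a.s. by Assumption 2(a), contradicting Assumption 1(c). Thus
$$\|h\|^2\ge\omega\sum_iw_i\Delta_{is}^2\quad\text{for a constant }\omega>0 .$$

The variables $\xi_i=X_{ij}\{w_i-E(w_i\mid X_{ij})\}$ are bounded, because they vanish outside $A_{ij}$. Wherever $\Delta_{is}\neq0$, we have $E(w_i\mid X_{ij})\ge\gamma$ and $\Delta_{is}=\pm X_{ij}$, with a sign that does not depend on $i$. Hence, by Lemma A,
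$$\sum_iw_i\Delta_{is}^2\ge\gamma\|\Delta_s\|^2-|\xi'\Delta_s|\ge\tfrac\gamma2\|\Delta_s\|^2-O_p(1).$$
Averaging over $s$ gives $\|h\|^2\ge4\kappa\,d(c)-O_p(1)$ for some $\kappa>0$. Lemma A also gives $2|\epsilon'h|\le\kappa\,d(c)+O_p(1)$. Substituting both bounds into (A.1) completes the proof. ∎

### A.3. Proof of Theorem 1

First assume only that $\lambda_n\to0$. Cover $\Theta^p$ by finitely many neighborhoods from Proposition A, with radii as small as we please. If $c^*$ is not exact, then $D_n\ge\kappa n-3pn\lambda_n>0$ on its neighborhood. So $\hat c$ lies in the neighborhood of an exact point. Exact points agree with $c_0$ on $R$, and $N(c)-N(c_0)\ge-m(c)$. Thus, for some $\kappa>0$,
$$\hat c_s\xrightarrow{p}c_{s,0}\quad(s\in R),\qquad \kappa\,d(\hat c)\le\lambda_nm(\hat c)+O_p(1).\tag{A.2}$$

Now let $n\lambda_n\to\infty$ as well. An exact $c^*\ne c_0$ has an on term $s\notin R$, and $P\{I_{1s}(c^*)=1\}>0$ because $Q^*$ is nonsingular. Before extracting the finite cover, choose its $\delta$ so that $3pP(X_1\in S)$ is smaller than this probability. Then, on $U$,
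$$N(c)-N(c_0)\ge\sum_i\{I_{is}(c^*)-3pI(X_i\in S)\}\ge\kappa'n$$
for some $\kappa'>0$. Consequently $D_n\ge\kappa'n\lambda_n-O_p(1)>0$ on $U$. Only the neighborhood of $c_0$ remains. So the selected set is $R$, and $\hat c\xrightarrow{p}c_0$.

Write $\hat{\mathbb Z}=\mathbb Z(\hat c)$ and $\mathbb Z_0=\mathbb Z(c_0)$. Since $m\le3pn$, (A.2) gives $\|\hat{\mathbb Z}-\mathbb Z_0\|_F^2=d(\hat c)=o_p(n)$. By the Cauchy–Schwarz inequality and the law of large numbers, $\hat{\mathbb Z}'\hat{\mathbb Z}/n\xrightarrow{p}Q$ and $\hat{\mathbb Z}'Y/n\xrightarrow{p}Q\beta_R$. Hence $\hat\beta_R(\hat\tau)\xrightarrow{p}\beta_R$. ∎

### A.4. Proof of Lemma 1

By (A.2), thresholds that are not movable are estimated exactly with probability tending to one. The others are nonzero and consistently estimated, so every misclassified $X_{is}$ is bounded away from zero. Thus $d(\hat c)\ge\kappa''m(\hat c)$ for some $\kappa''>0$. Now (A.2) gives $(\kappa\kappa''-\lambda_n)m(\hat c)\le O_p(1)$, so $m(\hat c)=O_p(1)$.

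Suppose a movable threshold $\tau$ is missed by more than $K/n$. Then all observations in $(\tau-K/n,\tau)$, or all those in $(\tau,\tau+K/n)$, are misclassified. Under Assumption 3(b), both counts are binomial with mean at least $\gamma'K$ for large $n$. By Chebyshev's inequality, the probability of such a miss is at most
$$P\{m(\hat c)\ge\gamma'K/2\}+8/(\gamma'K).$$
This is small when $K$ is large. ∎

### A.5. Proofs of Lemma 2 and Theorem 2

By Theorem 1 and Lemma 1, $\hat{\mathbb Z}$ and $\mathbb Z_0$ differ in $O_p(1)$ entries. The differences are bounded because $T$ is. Finite second moments give $\max_i(\|X_i\|+|Y_i|)=o_p(\sqrt n)$. Hence
$$\frac{\hat{\mathbb Z}'\hat{\mathbb Z}-\mathbb Z_0'\mathbb Z_0}n=o_p(n^{-1/2}),\qquad\frac{\hat{\mathbb Z}'Y-\mathbb Z_0'Y}n=o_p(n^{-1/2}).$$
The map $(A,b)\mapsto A^{-1}b$ is Lipschitz near $(Q,Q\beta_R)$, and Lemma 2 follows. Therefore
$$\sqrt n\{\hat\beta_R(\hat\tau)-\beta_R\}=\Big(\frac{\mathbb Z_0'\mathbb Z_0}n\Big)^{-1}\frac1{\sqrt n}\sum_iZ_i(c_0)\epsilon_i+o_p(1).$$
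By Assumption 1(b), the summands are iid and centered, with finite covariance $\Omega$. The central limit theorem gives Theorem 2. ∎

## Appendix B. Verification of the Counterexamples

Nothing here is used in Appendix A. We use the following bound, valid when the on terms of $c$ are those of $R$:
$$D_n(c)\le\|h\|^2-2\epsilon'h+\lambda_n\{N(c)-N(c_0)\}.\tag{B.1}$$

### B.1. Example 2

*Construction.* Write $(W_1,W_2,W_3)$ for a generic predictor vector, and let $\nu$ be uniform on $[-3,-2]\cup[2,3]$. Put $x_k=1-2^{-k}$. For $k\ge2$, take a nondegenerate closed interval $B_k\subset(x_{k-1},x_k)$, and let $\mathbb C=\{1\}\cup\bigcup_kB_k$.

Let $W_3\sim\nu$. Independently of $W_3$, choose one of the following cases:

- with probability $\mu_k$ ($k\ge1$), $W_1=x_k$ and $W_2=x_k+a_k\operatorname{sign}W_3$;
- with probability $\mu_k$ ($k\ge2$), $W_1=W_2$ is uniform on $B_k$;
- otherwise, $W_1$ and $W_2$ are independent draws from $\nu$.

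Set $\mu_1=1/4$ and $\mu_2=1/16$. Choose $n_2,\mu_3,n_3,\dots$ in turn, with $n_k$ increasing, so that
$$\log(n_k\mu_k)\ge k^4/\mu_k^2,\qquad 0<\mu_{k+1}\le\min\{\mu_k/4,\,1/(kn_k)\}.$$
Put $a_k=(k/n_k)^{1/2}/\mu_k$ for $k\ge2$, and define $a_1$ by $\sum_k\mu_ka_k=0$. Take the $n_k$ large enough that $|a_k|<\operatorname{dist}(x_k,\mathbb C)$ for all $k$. Finally, let $\lambda_n=\sqrt k/n$ for $n_k\le n<n_{k+1}$, so that $\lambda_n\to0$ and $n\lambda_n\to\infty$.

The third case identifies the coefficients, which gives (c)(ii) and (d)(iii) of TZ. It also keeps each distribution function strictly between $0$ and $1$ on $\mathbb C$. Their (c)(i), (d)(i) and (d)(ii) then follow because the $x_k$ accumulate at $1$, and $W_2/W_1$ takes two values on $\{W_1=x_k\}$. No atom lies in $\mathbb C$.

*Contradiction.* Suppose the conclusions of Theorem 1 hold, and work along $n=n_k$. For $t\in\mathbb C$,
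$$g(t):=E[W_3W_2I(W_2<t)]=-\tfrac52\sum_{x_l>t}\mu_la_l .$$
So $g(1)=0$, while $|g(t)|\ge(k/n)^{1/2}$ for $t<x_k$. Also, $W_3$ is orthogonal to $1$, to the response and to $W_1I(W_1<t)$.

By Donsker's theorem, centered iid sums of a bounded variable times a half-line indicator are $O_p(\sqrt n)$, uniformly over half-lines (van der Vaart and Wellner 1996, secs. 2.5–2.6). The fitted residuals $e_i$ therefore satisfy
$$\sum_iX_{i3}e_i=\{1+o_p(1)\}\,n\,g(\hat c_{2,1})+O_p(\sqrt n).$$
Adding the third predictor linearly lowers the RSS by at least $(\sum_iX_{i3}e_i)^2/(9n)$ and costs $\sqrt k$. Optimality of $\hat c$ thus forces $\hat c_{2,1}>x_k$ with probability tending to one. With probability tending to one, no $X_{i1}$ lies in $(x_k,1)$, and then $h=\Delta_{(1,1)}$ at $\hat c$. Inequality (A.1) did not use Assumption 2(b). Together with Lemma A, it gives $D_n(\hat c)\ge-\sqrt k-O_p(1)$.

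Now, among the observations with $X_{i1}\in B_k$, pick the one with the smallest error. With probability tending to one, this error satisfies $\epsilon_i\le-\sqrt{\log(n\mu_k)}\le-k^2/\mu_k$. Put $c_{1,1}=X_{i1}$, and put $c_{2,1}$ just above it. Then $h_i=-X_{i1}\in[-1,-1/2]$. The other nonzero entries of $h$ equal $\pm a_k$, and there are $O_p(n\mu_k)$ of them. The penalty does not increase, so (B.1) gives
$$D_n(c)\le-k^2/\mu_k+O_p(k/\mu_k).$$
This contradicts the optimality of $\hat c$. ∎

### B.2. Example 3

The region $|x|>1/2$ identifies the coefficients, and the density is positive on $[-1,1]$. Thus the conditions of TZ and our Assumptions 1, 2 and 3(b) hold. In particular, Theorem 1 applies.

Let $u_n=\lambda_n^{1/2}$, $G(u)=\#\{i:-u\le X_i<0\}$ and $g_n=EG(u_n)=nu_n^q/2$. Then $u_ng_n=\sqrt n/2$ and $\lambda_ng_n\to\infty$. At the threshold $-u_n$, Chebyshev's inequality gives
$$\|h\|^2=\{q/(q+2)+o_p(1)\}\lambda_ng_n,\qquad\epsilon'h=o_p(\lambda_ng_n).$$
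By Proposition A, optimality and (B.1),
$$-\lambda_nG(-\hat\tau)-O_p(1)\le D_n(\hat c)\le-\{2/3-o_p(1)\}\lambda_ng_n .$$
Since $G(2^{-1/q}u_n)/g_n\xrightarrow{p}1/2$, we get $\hat\tau<-2^{-1/q}u_n$ with probability tending to one. So the conclusions of Lemma 1 fail.

It also follows that, at $\hat c$ and for some constant $a>0$,
$$\sum_ih_i\ge\sum_i|X_i|I(-2^{-1/q}u_n\le X_i<0)\ge a\sqrt n$$
with probability tending to one. The normal equation for the intercept is
$$\Big(\frac1n\sum_iZ_i(\hat c)\Big)'\sqrt n\{\hat\beta_R(\hat\tau)-\beta_R\}=\frac1{\sqrt n}\sum_i\epsilon_i-\frac1{\sqrt n}\sum_ih_i .$$
The conclusion of Theorem 2 would make the left side asymptotically $N(0,1)$. But with probability tending to one, the right side is at most a standard normal variable minus $a$. ∎

## References

Bai, J. (1994), "Least Squares Estimation of a Shift in Linear Processes," *Journal of Time Series Analysis*, 15, 453–472.

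Bai, J. (1997), "Estimation of a Change Point in Multiple Regression Models," *Review of Economics and Statistics*, 79, 551–563.

Chan, K. S. (1993), "Consistency and Limiting Distribution of the Least Squares Estimator of a Threshold Autoregressive Model," *The Annals of Statistics*, 21, 520–533.

Dubins, L. E., and Savage, L. J. (1965), "A Tchebycheff-Like Inequality for Stochastic Processes," *Proceedings of the National Academy of Sciences*, 53, 274–275.

Feder, P. I. (1975), "On Asymptotic Distribution Theory in Segmented Regression Problems—Identified Case," *The Annals of Statistics*, 3, 49–83.

Grønneberg, S., Hermansen, G., and Hjort, N. L. (2026), "Estimation, Inference and Model Selection for Jump Regression Models," arXiv:2602.21663.

Hájek, J., and Rényi, A. (1955), "Generalization of an Inequality of Kolmogorov," *Acta Mathematica Academiae Scientiarum Hungaricae*, 6, 281–283.

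Hidalgo, J., Lee, J., and Seo, M. H. (2019), "Robust Inference for Threshold Regression Models," *Journal of Econometrics*, 210, 291–309.

Kosorok, M. R. (2008), *Introduction to Empirical Processes and Semiparametric Inference*, New York: Springer.

Koul, H. L., Qian, L., and Surgailis, D. (2003), "Asymptotics of M-Estimators in Two-Phase Linear Regression Models," *Stochastic Processes and their Applications*, 103, 123–154.

Lavielle, M., and Moulines, E. (2000), "Least-Squares Estimation of an Unknown Number of Shifts in a Time Series," *Journal of Time Series Analysis*, 21, 33–59.

Seijo, E., and Sen, B. (2011), "Change-Point in Stochastic Design Regression and the Bootstrap," *The Annals of Statistics*, 39, 1580–1607.

Teng, H. Y., and Zhang, Z. (2022), "Two-Way Truncated Linear Regression Models with Extremely Thresholding Penalization," *Journal of the American Statistical Association*, DOI: 10.1080/01621459.2022.2147074.

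van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wald, A. (1949), "Note on the Consistency of the Maximum Likelihood Estimate," *The Annals of Mathematical Statistics*, 20, 595–601.
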